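# A Short Proof for Private and Robust Offline Alignment: from One Polynomial to RLHF and DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the guarantees of Zhou, Wu and Orabona for offline alignment with locally private and adversarially corrupted labels. It covers their two estimation theorems and their three suboptimality theorems, for the same algorithms and for either order of privacy and corruption. The original analysis imports three multivariate concentration theorems. Ours bounds one random quadratic polynomial, using Hoeffding's lemma and the vanishing of its third differences. All five theorems then follow from one error bound. As by-products, a factor $\sqrt d$ disappears from the RLHF guarantee, and privatizing before corruption costs a factor $\sqrt{c(\epsilon)}$ instead of $c(\epsilon)$ in the $\sqrt\alpha$ term, as those authors conjectured.

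## 1. Introduction

Offline alignment learns a policy from a fixed collection of pairwise preferences. Reinforcement learning from human feedback (RLHF) first fits a reward model, whereas direct preference optimization (DPO; Rafailov et al., 2023) fits the policy itself. In both, the labels may have been randomized for privacy and altered by an adversary.

Zhou, Wu and Orabona (2025), henceforth ZWO, analyzed both methods under linear models by reducing them to logistic regression. Their main results are suboptimality bounds (their Theorems 6.1–6.3), which rest on two estimation bounds (their Theorems 5.4 and 5.7). Their proof has two sources of complexity. (1) It relies on a tail bound for sub-Gaussian quadratic forms, a concentration theorem for regularized covariances, and the matrix Chernoff inequality. (2) It carries out the estimation argument twice, with separate noise and corruption estimates for each norm. This raises a question:

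> *Can one elementary estimate deliver all of these guarantees?*

We show that it can.

**1. One Concentration Bound.** After rescaling by the curvature of the loss, the estimation error lies in the unit ball. There, the label noise and the covariance error are the odd and even parts of one quadratic polynomial. A scalar Chernoff bound controls that polynomial at each point, and a short volume argument controls it everywhere. This replaces all three imported theorems.

**2. One Error Inequality.** We bound the corruption once, by the triangle inequality. The result, Theorem 5.3, handles the empirical, population and Euclidean norms together, for corruption before privatization, after it, or both.

**3. Direct Reductions.** With the population norm available, each policy bound is a short deterministic computation. No inverse covariance or KL expansion is needed.

**4. Sharper Guarantees.** Besides the two improvements in the abstract, we need no lower bound on the regularizer or on the sample size.

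## 2. Related Work

**Private and robust alignment.** The model, the algorithms, the reduction to logistic regression, and the splitting of labels into noise and corruption are taken from ZWO. The convexity and pessimism steps follow Zhu et al. (2023). The debiased loss goes back to Natarajan et al. (2013), and Chowdhury et al. (2024a,b) used it for preferences.

For general function classes and a square loss, Zhou, Wu, Weng and Orabona (2025) obtain a corruption term $\sqrt{c(\epsilon)\alpha}$, which Weng et al. (2026) improve to $c(\epsilon)\alpha$. Both assume independent Huber contamination, so neither covers the adaptive adversary considered here. We know of no earlier proof of the full results of ZWO other than their own.

**Uniform concentration.** Restricting to a small ellipsoid and then rescaling is standard localization (Bartlett et al., 2005). Linear and quadratic terms are also treated jointly in the offset processes of Liang et al. (2015). Averaging over directions in place of a union bound appears in the PAC-Bayesian covariance bounds of Oliveira (2016). Our volume argument proves a crude Remez-type inequality, whose sharp form is due to Brudnyi and Ganzburg (1973). It borrows the finite-difference identity used to self-correct polynomials (Gemmell et al., 1991). Our contribution is the combination of these ideas. We assume no result from these papers.

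## 3. Preliminaries

**Offline Alignment.** There are $n$ independent samples. Each consists of a state $s_i\sim\rho$, two independent actions $a_i^0,a_i^1\sim\pi_{\rm sft}(\cdot|s_i)$, and a label $y_i\in\{0,1\}$. The label equals $1$ with probability $\sigma(r^\star(s_i,a_i^1)-r^\star(s_i,a_i^0))$, where $\sigma(t)=1/(1+e^{-t})$. Put
$$J(\pi)=\mathbb E_{s\sim\rho,\,a\sim\pi(\cdot|s)}\,r^\star(s,a),\qquad \mathrm{SubOpt}(\hat\pi,\pi^\dagger)=J(\pi^\dagger)-J(\hat\pi).$$

**Features and Coverage.** Write $\|\cdot\|$ for the Euclidean norm and $\|u\|_A^2=u^\top Au$. Given features $\phi(s,a)\in\mathbb R^d$ of norm at most $1$, define
$$\psi(s,a,a')=\phi(s,a)-\phi(s,a'),\quad x_i=\psi(s_i,a_i^1,a_i^0),\quad \hat\Sigma=\frac1n\sum_i x_ix_i^\top,\quad \Sigma=\mathbb E\hat\Sigma .$$
The relative condition number $\kappa(\pi,\pi')$ is the least $\kappa\ge0$ with $\mathbb E\,\psi\psi^\top\preceq\kappa\Sigma$. Here $s\sim\rho$, and $a\sim\pi(\cdot|s)$ and $a'\sim\pi'(\cdot|s)$ are drawn independently. Condition numbers that appear in a bound are assumed finite.

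**Privacy and Corruption.** We treat both orders through one channel.

**Definition 3.1 (Label channel).** The observed labels $z_i\in\{0,1\}$ arise in three stages.

1. An adversary inspects the data and changes at most $\alpha_1n$ labels, producing $\bar y$.
2. Randomized response flips each $\bar y_i$ with probability $1-\sigma(\epsilon)$, using fresh independent coins, producing $\tilde y$.
3. An adversary inspects everything and changes at most $\alpha_2n$ labels, producing $z$.

The second stage is $\epsilon$-locally differentially private (LDP), since $\sigma(\epsilon)/(1-\sigma(\epsilon))=e^\epsilon$. Set
$$c=c(\epsilon)=\frac1{2\sigma(\epsilon)-1}\ge1,\qquad \bar\alpha=\alpha_1+c\,\alpha_2 .$$
Corruption-then-LDP (CTL) is the case $(\alpha_1,\alpha_2)=(\alpha,0)$, and LDP-then-corruption (LTC) is the case $(0,\alpha)$. Thus $\bar\alpha=\zeta\alpha$, where $\zeta=1$ under CTL and $\zeta=c$ under LTC.

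## 4. Reduction to Estimation in the Population Norm

In both models below there is a vector $\theta_{\rm true}$ with
$$r^\star(s,a)-r^\star(s,a')=\langle\theta_{\rm true},\psi(s,a,a')\rangle. \tag{1}$$
The labels therefore follow a logistic model with covariates $x_i$. We assume that $\theta_{\rm true}$ lies in a known closed convex set $\Theta\subseteq\{\theta:\|\theta\|\le R\}$. ZWO use the intersection of this ball with $\{\langle\mathbf 1,\theta\rangle=0\}$ and write $B'$ for $R$.

For an estimate $\hat\theta\in\Theta$, put $\Delta=\hat\theta-\theta_{\rm true}$. The two propositions in this section are deterministic, and are proved in Appendices A.1 and A.2.

### 4.1 RLHF with Linear Rewards

Let $r^\star=\langle\theta_{\rm true},\phi\rangle$ and $m_\pi=\mathbb E_{s\sim\rho,\,a\sim\pi(\cdot|s)}\phi(s,a)$. The *greedy* policy maximizes $\langle\hat\theta,m_\pi\rangle$. Given a reference policy $\pi_{\rm ref}$, the *pessimistic* policy maximizes
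$$\min_{\theta\in\mathcal C}\langle\theta,m_\pi-m_{\pi_{\rm ref}}\rangle,\qquad \mathcal C=\{\theta\in\Theta:\|\theta-\hat\theta\|_{\hat\Sigma+\lambda I}\le\Gamma\}.$$
These are the two outputs of Algorithm 2 of ZWO.

**Proposition 4.1.** *For every comparator $\pi^\dagger$, the greedy policy satisfies $\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le2\|\Delta\|$. If $\theta_{\rm true}\in\mathcal C$, the pessimistic policy satisfies*
$$\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le\sqrt{\kappa(\pi^\dagger,\pi_{\rm ref})}\;\max_{\theta\in\mathcal C}\|\theta-\theta_{\rm true}\|_\Sigma .$$

### 4.2 DPO with Log-Linear Policies

Let $\Pi$ consist of the policies $\pi_\theta(a|s)\propto e^{\langle\theta,\phi(s,a)\rangle}$, and fix $\beta>0$. Assume that $\pi_{\rm sft}=\pi_{\theta_{\rm sft}}$ and that the KL-regularized optimum $\pi^\star\propto\pi_{\rm sft}\,e^{r^\star/\beta}$ equals $\pi_{\theta^\star}$. Taking log-ratios between two actions gives (1) with $\theta_{\rm true}=\beta(\theta^\star-\theta_{\rm sft})$.

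The learned policy is $\hat\pi=\pi_{\theta_{\rm sft}+\hat\theta/\beta}$. Put $\kappa_\Pi=\sup_{\pi\in\Pi}\kappa(\pi,\pi)$.

**Proposition 4.2.** *This policy satisfies $\mathrm{SubOpt}(\hat\pi,\pi^\star)\le(R/\beta)\sqrt{\kappa_\Pi}\,\|\Delta\|_\Sigma$.*

## 5. Parameter Estimation from One Polynomial

In this section we assume only that the pairs $(x_i,y_i)$ are independent, that $\|x_i\|\le1$, and that
$$\mathbb P(y_i=1\mid x_i)=p_i:=\sigma(\langle\theta_{\rm true},x_i\rangle).$$
Let $\gamma=1/(2+e^R+e^{-R})$. Since $1/\sigma'(t)=2+e^t+e^{-t}$ and $1/\gamma\ge4+R^2\ge4R$, we have
$$\sigma'\ge\gamma\ \text{ on }[-R,R],\qquad \gamma\|\theta-\theta'\|\le\tfrac12\ \text{ for }\theta,\theta'\in\Theta. \tag{2}$$

**Remark 5.1 (Normalization).** Like ZWO (their Remark 5.2), we keep the convention $\|x_i\|\le1$ in the alignment results. If only $\|x_i\|\le2$ is known, halve the features and double the parameters, which doubles $R$.

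In terms of their parameter bound $B$, ZWO take $R=B$ for RLHF and $R=O(\beta B)$ for DPO. Their DPO statement suppresses this last constant inside $\gamma$. We evaluate $\gamma$ at $R$, as their derivation does.

### 5.1 The Estimator

Algorithm 1 of ZWO forms the debiased labels $w_i=c\,(z_i+\sigma(\epsilon)-1)$ and returns
$$\hat\theta\in\arg\min_{\theta\in\Theta}L(\theta),\qquad L(\theta)=\frac1n\sum_i\Big[\ln\big(1+e^{\langle\theta,x_i\rangle}\big)-w_i\langle\theta,x_i\rangle\Big].$$
Because $\mathbb E[\tilde y_i\mid\bar y_i]=1-\sigma(\epsilon)+\bar y_i/c$, the residual splits into noise and corruption:
$$\frac{w_i-p_i}{c}=\underbrace{\tilde y_i-\mathbb E[\tilde y_i\mid\bar y_i]+\frac{y_i-p_i}{c}}_{\eta_i}+\underbrace{z_i-\tilde y_i+\frac{\bar y_i-y_i}{c}}_{b_i},\qquad \frac1n\sum_i|b_i|\le\frac{\bar\alpha}{c}. \tag{3}$$

### 5.2 Error Bounds

Fix $\delta\in(0,1)$ and define
$$S(u)=\frac1n\sum_i\eta_i\langle x_i,u\rangle,\qquad D(u)=\|u\|_{\hat\Sigma}^2-\|u\|_\Sigma^2,\qquad \tau=28\sqrt{\frac{3d+\ln(1/\delta)}{n}} .$$
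The following lemma, proved in Appendix A.3, is our only probabilistic step.

**Lemma 5.2.** *With probability at least $1-\delta$,*
$$|S(u)|+|D(u)|\le\tfrac12\big(\|u\|_\Sigma^2+\tau^2\big)\qquad\text{for all }\|u\|\le1. \tag{4}$$

Applying it at $u=\gamma\Delta/c$ gives the estimation theorem, proved in Appendix A.4. Write
$$\mathcal E=\frac{\sqrt{\bar\alpha+c^2\tau^2}}{\gamma}.$$

**Theorem 5.3.** *On the event (4),*
$$\max\big\{\|\Delta\|_\Sigma^2,\ \|\Delta\|_{\hat\Sigma}^2\big\}\le\frac{c^2\tau^2}{\gamma^2}+\frac{2\bar\alpha}{\gamma}\|\Delta\|. \tag{5}$$
*In particular:*

*(a) $\|\Delta\|_\Sigma\le\mathcal E$, and $\|\Delta\|_{\hat\Sigma+\lambda I}\le\mathcal E+2R\sqrt\lambda$ for every $\lambda\ge0$.*

*(b) If $\Sigma\succeq\xi I$ with $\xi>0$, then $\displaystyle\|\Delta\|\le\frac{2\bar\alpha}{\gamma\xi}+\frac{c\,\tau}{\gamma\sqrt\xi}$.*

**Comparison with Prior Work.** Since $\sqrt{\zeta\alpha}\le\zeta\sqrt\alpha$ and $28\sqrt3<49$, for any $C\ge49$ we have
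$$\mathcal E+2R\sqrt\lambda\ \le\ \Gamma_0:=C\left(\frac{\zeta\sqrt\alpha}{\gamma}+\frac c\gamma\sqrt{\frac{d+\ln(1/\delta)}n}+R\sqrt\lambda\right). \tag{6}$$
So (a) implies Theorem 5.4 of ZWO, which asserts that $\|\Delta\|_{\hat\Sigma+\lambda I}\le\Gamma_0$ for a universal $C$.

Next, $d\xi\le\operatorname{tr}\Sigma\le1$, so (b) implies
$$\|\Delta\|\le C\left(\frac{\zeta\alpha}{\gamma\xi}+\frac{c}{\gamma\xi}\sqrt{\frac{1+\ln(1/\delta)}n}\right). \tag{7}$$
This is their Theorem 5.7, without its hypothesis $n\ge8\ln(d/\delta)/\xi$.

**Remark 5.4.** Theorems 5.7 and 6.2 of ZWO display $\ln(1/\delta)$ where their proof gives $1+\ln(1/\delta)$, as in (7). The two forms are equivalent for $\delta\le1/2$. The added $1$ cannot be dropped from (7) as $\delta\to1$. Indeed, take $\alpha=0$, fixed $n$ and finitely supported covariates. Then $\hat\theta$ takes finitely many values, so its error is bounded away from zero for a generic $\theta_{\rm true}$.

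## 6. Combining the Pieces: Suboptimality of RLHF and DPO

Inserting Theorem 5.3 into the two reductions gives the main result. The proof is in Appendix A.5.

**Theorem 6.1.** *Let the labels pass through the channel of Definition 3.1, and let $\hat\theta$ be the estimator of Section 5.1. With probability at least $1-\delta$, the following hold in the respective models.*

*(i) Pessimistic RLHF. For every $\lambda\ge0$, every $\Gamma\ge\mathcal E+2R\sqrt\lambda$ and every $\pi^\dagger$,*
$$\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le3\sqrt{\kappa(\pi^\dagger,\pi_{\rm ref})}\;\Gamma .$$

*(ii) Greedy RLHF. If $\Sigma\succeq\xi I$ with $\xi>0$, then for every $\pi^\dagger$,*
$$\mathrm{SubOpt}(\hat\pi,\pi^\dagger)\le\frac{4\bar\alpha}{\gamma\xi}+\frac{2c\,\tau}{\gamma\sqrt\xi}.$$

*(iii) DPO.*
$$\mathrm{SubOpt}(\hat\pi,\pi^\star)\le\frac R\beta\sqrt{\kappa_\Pi}\;\mathcal E .$$

**Comparisons with Prior Work.** The three parts imply the three main theorems of ZWO.

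**1. Pessimistic RLHF.** Their Theorem 6.1 uses the radius $\Gamma_0$ and gives $O(\sqrt{d\,\kappa(\pi^\dagger,\pi_{\rm ref})}\,\Gamma_0)$ when $\lambda\gtrsim(d/n)\ln(n/\delta)$. By (6), that radius is allowed in (i). Part (i) has neither the factor $\sqrt d$ nor the condition on $\lambda$.

**2. Greedy RLHF.** Their Theorem 6.2 bounds the gap by a constant times the right side of (7). This follows from (ii), just as (7) follows from Theorem 5.3(b).

**3. DPO.** Their Theorem 6.3 gives $O(B\sqrt{\kappa_\Pi}\,\Gamma_0)$ with $R=O(\beta B)$, under the same condition on $\lambda$. This follows from (iii) and (6). Our bound has no regularization term.

**The Gap between CTL and LTC.** The corruption term in $\mathcal E$ is $\sqrt\alpha/\gamma$ under CTL and $\sqrt{c(\epsilon)\alpha}/\gamma$ under LTC. Part (iii), and part (i) with its smallest allowed radius, thus attain the $\sqrt{c(\epsilon)}$ dependence conjectured in Section 7 of ZWO.

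## 7. Discussion and Conclusion

The table lists what each ingredient of the original proof becomes.

| Task | ZWO | This paper |
|---|---|---|
| Label noise | Quadratic-form tail bound (Hsu et al., 2012), once per norm | Lemma 5.2 |
| Empirical versus population covariance | Lemma 39 of Zanette et al. (2021) | The same event (4) |
| Least eigenvalue of $\hat\Sigma$ | Matrix Chernoff (Tropp, 2015) | Not needed |
| Corruption | Two estimates, applied to each order | One triangle inequality |
| RLHF gap | Inverse covariances and a trace identity | Jensen's inequality |
| DPO gap | Pinsker's inequality and a KL expansion | One derivative |

The saving comes from the second half of (2). The curvature $\gamma$ is already paid for in every bound, and it is small enough to put $\gamma\Delta/c$ in the unit ball. There $\langle x_i,u\rangle^4\le\langle x_i,u\rangle^2$, so the covariance error obeys the same variance bound as the label noise, and one estimate serves for both. We have not optimized the constants, and we prove no lower bounds.

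## A. Proofs

### A.1 Proof of Proposition 4.1

The greedy policy has $\langle\hat\theta,m_{\hat\pi}-m_{\pi^\dagger}\rangle\ge0$. Hence its gap is at most $\langle\Delta,m_{\hat\pi}-m_{\pi^\dagger}\rangle\le2\|\Delta\|$.

For the pessimistic policy, put $m=m_{\pi^\dagger}-m_{\pi_{\rm ref}}$. Since $\theta_{\rm true}\in\mathcal C$ and $\hat\pi$ is a maximizer,
$$J(\hat\pi)-J(\pi_{\rm ref})\ge\min_{\theta\in\mathcal C}\langle\theta,m_{\hat\pi}-m_{\pi_{\rm ref}}\rangle\ge\min_{\theta\in\mathcal C}\langle\theta,m\rangle .$$
Also $J(\pi^\dagger)-J(\pi_{\rm ref})=\langle\theta_{\rm true},m\rangle$, so the gap is at most $\max_{\theta\in\mathcal C}\langle\theta_{\rm true}-\theta,m\rangle$. Finally, $m=\mathbb E\psi$ under the pair $(\pi^\dagger,\pi_{\rm ref})$. For every $h$, Jensen's inequality therefore gives
$$\langle h,m\rangle^2\le\mathbb E\langle h,\psi\rangle^2\le\kappa(\pi^\dagger,\pi_{\rm ref})\|h\|_\Sigma^2. \qquad\blacksquare$$

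### A.2 Proof of Proposition 4.2

The path $\pi_t=\pi_{\theta^\star+t\Delta/\beta}$ runs from $\pi_0=\pi^\star$ to $\pi_1=\hat\pi$. Differentiating the softmax, as in the policy gradient formula (Williams, 1992), gives
$$\partial_t\pi_t(a|s)=\beta^{-1}\pi_t(a|s)\,\mathbb E_{a'\sim\pi_t(\cdot|s)}\langle\Delta,\psi(s,a,a')\rangle .$$
Let $\mathbb E_t$ average over $s\sim\rho$ and independent $a,a'\sim\pi_t(\cdot|s)$. Swapping $a$ and $a'$ negates $\psi$, so by (1),
$$\frac{d}{dt}J(\pi_t)=\frac1\beta\,\mathbb E_t\big[r^\star(s,a)\langle\Delta,\psi\rangle\big]=\frac1{2\beta}\,\mathbb E_t\big[\langle\theta_{\rm true},\psi\rangle\langle\Delta,\psi\rangle\big].$$
The last integrand is bounded, which justifies differentiating under the average over $s$. Now $|\langle\theta_{\rm true},\psi\rangle|\le2R$ and $\mathbb E_t|\langle\Delta,\psi\rangle|\le\sqrt{\kappa_\Pi}\,\|\Delta\|_\Sigma$. Integrate over $t\in[0,1]$. $\blacksquare$

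### A.3 Proof of Lemma 5.2

We first show how to pass from one point to all points.

**Claim A.1.** *Let $Q$ be a random polynomial of degree at most two on $\mathbb R^d$. Let $K$ be a fixed compact convex set of positive volume, and let $a>0$. Then*
$$\mathbb P\Big(\max_K|Q|>7a\Big)\le3^{d+1}\sup_{u\in K}\mathbb P\big(|Q(u)|>a\big).$$

*Proof.* Let $A=\{v\in K:|Q(v)|>a\}$, and suppose that $|Q(u)|>7a$ for some $u\in K$. Third differences of $Q$ vanish, so for every $v\in K$,
$$Q(u)=3Q\Big(\frac{2u+v}3\Big)-3Q\Big(\frac{u+2v}3\Big)+Q(v).$$
One of the three points on the right must therefore lie in $A$. Thus $K$ is covered by $3A-2u$, $\frac12(3A-u)$ and $A$, which forces $\operatorname{vol}A\ge3^{-(d+1)}\operatorname{vol}K$. Apply Markov's inequality to $\operatorname{vol}A$, whose mean is $\int_K\mathbb P(|Q(v)|>a)\,dv$. $\square$

We use the claim with
$$Q=S+D,\qquad K=\{u:\|u\|\le1,\ \|u\|_\Sigma\le\tau\},\qquad a=\tau^2/14 .$$

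**One point.** Hoeffding's lemma (1963) states that $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2/8}$ for $Y\in[0,1]$ and real $t$. Write $x=(x_1,\dots,x_n)$. Apply the lemma first to the $\tilde y_i$, which are independent given $(x,y,\bar y)$, and then to the $y_i$, which are independent given $x$. Since $c\ge1$, for any $t_i$ depending only on $x$ we obtain
$$\mathbb E\big[e^{\sum_it_i\eta_i}\,\big|\,x\big]\le e^{\sum_it_i^2/4}. \tag{8}$$
The bound from the first application does not involve $\bar y$, so (8) holds for every adaptive adversary.

Fix $u\in K$. Put $t_i=\langle x_i,u\rangle\in[-1,1]$ and $V=\sum_i\mathbb Et_i^2=n\|u\|_\Sigma^2\le n\tau^2$, so that
$$nQ(u)=\sum_i(\eta_it_i+t_i^2)-V.$$
Take $\nu=\pm1/28$ and $k=\nu+\nu^2/4$. Convexity gives $e^{kt_i^2}\le1+(e^k-1)t_i^2$. Together with (8) and the independence of the $x_i$, this yields
$$\mathbb Ee^{\nu nQ(u)}\le e^{-\nu V}\prod_i\mathbb Ee^{kt_i^2}\le e^{(e^k-1-\nu)V}\le e^{\nu^2n\tau^2}.$$
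The last step uses $e^k-1-k\le\frac12k^2e^{|k|}\le\frac34\nu^2$. Markov's inequality, applied for each sign of $\nu$, gives
$$\mathbb P\big(|Q(u)|>\tau^2/14\big)\le2e^{-n\tau^2/784}=2e^{-3d}\delta .$$

**All points.** Since $2\cdot3^{d+1}e^{-3d}\le1$, Claim A.1 shows that $|Q|\le\tau^2/2$ throughout $K$ with probability at least $1-\delta$. The set $K$ is symmetric, $S$ is odd and $D$ is even. On this event, therefore,
$$|S(u)|+|D(u)|=\max\{|Q(u)|,|Q(-u)|\}\le\tau^2/2\qquad(u\in K).$$
For any $\|u\|\le1$, put $\ell=\max\{1,\|u\|_\Sigma/\tau\}$. Then $u/\ell\in K$, and homogeneity gives
$$|S(u)|+|D(u)|\le\ell^2\tau^2/2\le\tfrac12\big(\|u\|_\Sigma^2+\tau^2\big). \qquad\blacksquare$$

### A.4 Proof of Theorem 5.3

Since $\hat\theta$ minimizes $L$ over a convex set containing $\theta_{\rm true}$, we have $\langle\nabla L(\hat\theta),\Delta\rangle\le0$. Combined with the bound $\sigma'\ge\gamma$ in (2), this gives
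$$\gamma\|\Delta\|_{\hat\Sigma}^2\le\frac1n\sum_i\big(\sigma(\langle\hat\theta,x_i\rangle)-p_i\big)\langle x_i,\Delta\rangle\le\frac1n\sum_i(w_i-p_i)\langle x_i,\Delta\rangle .$$
Put $u=\gamma\Delta/c$, so that $\|u\|\le1$ by (2). Multiplying by $\gamma/c^2$ and using (3), we get
$$\|u\|_{\hat\Sigma}^2\le S(u)+\frac{\bar\alpha}c\|u\| .$$
Let $M=\max\{\|u\|_\Sigma^2,\|u\|_{\hat\Sigma}^2\}$. By (4),
$$M\le\|u\|_{\hat\Sigma}^2+|D(u)|\le\tfrac12(M+\tau^2)+\frac{\bar\alpha}c\|u\| .$$
Hence $M\le\tau^2+2\bar\alpha\|u\|/c$, and multiplying by $c^2/\gamma^2$ gives (5).

For (a), the right side of (5) is at most $\mathcal E^2$ by (2), and $\|\Delta\|_{\hat\Sigma+\lambda I}\le\|\Delta\|_{\hat\Sigma}+2R\sqrt\lambda$.

For (b), the left side of (5) is at least $\xi\|\Delta\|^2$. Divide by $\xi$, and use that $t^2\le a^2+bt$ implies $t\le a+b$ for $a,b,t\ge0$. $\blacksquare$

### A.5 Proof of Theorem 6.1

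Work on the event (4). Part (ii) is Proposition 4.1 combined with Theorem 5.3(b). Part (iii) is Proposition 4.2 combined with Theorem 5.3(a).

For (i), Theorem 5.3(a) gives $\theta_{\rm true}\in\mathcal C$. For $\theta\in\mathcal C$, the vector $h=\theta-\theta_{\rm true}$ thus satisfies $\|h\|_{\hat\Sigma}\le2\Gamma$. By (2) we may apply (4) at $\gamma h$, which yields
$$\|h\|_\Sigma^2\le2\|h\|_{\hat\Sigma}^2+\frac{\tau^2}{\gamma^2}\le8\Gamma^2+\mathcal E^2\le9\Gamma^2 .$$
Proposition 4.1 completes the proof. $\blacksquare$
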